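# Learning Classes of Binary Matroid Ports with O(log |𝒞| + n log n) Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binary matroid port (BMP) function tells whether a set of elements of a binary matroid spans a fixed element $e$. Coullard and Hellerstein showed that a hidden BMP function of $n$ variables can be identified with $O(n^2)$ membership queries. We ask how far advance knowledge about the hidden function reduces this cost. Our first main result is that *every* class $\mathcal C$ of BMP functions can be learned deterministically with $1.71\log_2|\mathcal C|+O(n\log n)$ membership queries, if running time is not restricted. This is optimal up to a constant factor whenever $\log|\mathcal C|=\Omega(n\log n)$. In particular, the query complexity of switch configurations, of odd-cycle functions and of $T$-join functions is $\Theta(n\log n)$. Our second main result is that the same method runs in polynomial time in two cases. It finds $O(n\log n)$ inputs that distinguish a given BMP function from all other BMP functions. It also learns the port of a binary matroid $M$ with $O(n\log^6 n)$ queries when $M\backslash e$ or $M/e$ is regular.

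## 1 Introduction

Coullard and Hellerstein [7] learn an arbitrary BMP function of $n$ variables with $O(n^2)$ membership queries. There are $2^{\Theta(n^2)}$ such functions, so this bound cannot be improved. The examples that motivate the subject, however, have much shorter descriptions. A network of $n$ electrical switches is described by $O(n\log n)$ bits. So is the function that detects an odd cycle among the edges of a graph, and so is the function that tells whether one erased bit of a low-density parity-check code can be recovered.

This suggests a question. Suppose the hidden function is known to lie in a class $\mathcal C$ of BMP functions. Any learner needs $\log|\mathcal C|$ yes/no answers, even if it may ask whatever it likes. Do membership queries come close to this bound, *whatever the class is*?

We show that they do. We give a deterministic algorithm that makes at most
$$\log_{3/2}|\mathcal C|+O(n\log n)$$
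membership queries (Theorem 7.1). The class need not be closed under minors or have any other structure, and the hidden constant is absolute. More generally, given a distribution $\pi$ on $\mathcal C$, the first term can be replaced by $\log_{3/2}(1/\pi(f))$, where $f$ is the hidden function. This algorithm is not claimed to run in polynomial time. Some additive term of order at least $n$ is necessary, and the theorem fails for ports of arbitrary matroids (Section 8).

We also give two polynomial time results. The first checks a black box that computes some BMP function against a blueprint, using $O(n\log n)$ queries (Theorem 7.2). The second learns the port of a binary matroid $M$ with $O(n\log^6 n)$ queries, provided that $M\backslash e$ or $M/e$ is regular (Theorem 7.3).

All three results come from one algorithm, which guesses the entries of a representation matrix and checks many guesses with a single query. Its key property is that, no matter how the guesses are made or revised, it finishes after $O(n\log n)$ successful checks. It then remains to choose the guesses so that few checks fail.

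Section 2 discusses earlier work. Sections 3 and 4 give the definitions and the computational model. Sections 5 and 6 present the algorithm, and Section 7 derives the main results.

## 2 Query learning and the information bound

A *switch configuration* is given by a graph with terminals $s$ and $t$, and has value 1 on the edge sets that contain an $s$-$t$ path. Series-parallel graphs give the monotone read-once formulas, which Angluin, Hellerstein and Karpinski [2] learned in polynomial time. Raghavan and Schach [16] learned all switch configurations with $O(n^2)$ queries, and [7] extended this bound to all BMP functions. We know of no smaller published upper bound for any of these classes. For read-once formulas, Bshouty's survey [4] records the counting bound $\Omega(n\log n)$ as the best lower bound.

Two other BMP functions are defined on the edges of a graph. The *odd-cycle function* has value 1 on the sets that contain an odd cycle. For a vertex set $T$, the *$T$-join function* has value 1 on the sets that contain a subgraph whose vertices of odd degree are exactly those of $T$.

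Our first result is modeled on a theorem of Fredman [8]: a linear order on $n$ items, known to belong to an arbitrary set $\mathcal C$ of orders, can be found with $\log_2|\mathcal C|+2n$ comparisons. Moran and Yehudayoff [14] proved a version for distributions. For membership queries, the general bounds (see Hegedüs [9]) essentially *multiply* $\log|\mathcal C|$ by the extended teaching dimension of $\mathcal C$, up to a logarithmic factor. That dimension is at least linear in $n$ for the graph classes above, so these bounds do not go below $n^2$.

Several of our tools are borrowed. Guessing by majority vote is the halving method [1, 12]. Lemma 3.1 is a form of the classical technique of pivoting along an induced path; see [17]. Binary search in fundamental graphs is used in [5], and Aprile and Ronco [3] use it to find a spanning forest with $O(n\log n)$ independence queries. Section 5 finds a tree with a port oracle instead, while choosing the base as it goes. Lemma 6.1 is a sampling argument familiar from radio broadcasting [6]. The guessing rule of Theorem 7.3 is a matrix multiplicative weights rule of the kind analyzed by Herbster, Pasteris and Pontil [10].

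## 3 Matroid definitions

We follow Oxley [15]. Let $V$ be a set of $n\ge2$ variables, and let $M$ be a binary matroid on $E=V\cup\{e\}$, where $e\notin V$. Its *port function* is defined on subsets $X$ of $V$ by $f(X)=1$ if $e\in\mathrm{cl}(X)$, and $f(X)=0$ otherwise. The BMP functions are the functions of this form. We write $X+v$ for $X\cup\{v\}$, and $\triangle$ for symmetric difference.

Let $B$ be a base with $e\notin B$. The *fundamental graph* $G(M,B)$ is bipartite with sides $B$ and $E-B$. It joins $b\in B$ to $y\notin B$ when $b$ is in the fundamental circuit of $y$. If $A$ is its $B\times(E-B)$ adjacency matrix, then $[I\,|\,A]$ represents $M$ over GF[2]. The dual $M^*$ has the same fundamental graph with respect to $E-B$. The function $f$ is determined by the component of the graph that contains $e$. We write $N(v)$ for the set of neighbors of $v$.

Let $v$ be a vertex, let $S$ be a set on the side opposite to $v$, and let $T$ be a set on the side of $v$ with $v\notin T$. We write $Q(v;S,T)$ for the statement

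> there is a set $T'\subseteq T$ such that every vertex of $S$ has an even number of neighbors in $T'+v$.

In the adjacency matrix restricted to the rows $S$, this says that column $v$ is spanned by the columns $T$. Hence, for $v\notin B$,
$$Q(v;S,T)\iff v\in\mathrm{cl}\big((B-S)\cup T\big).\tag{1}$$
For $v\in B$, the same holds with $M^*$ and $E-B$ in place of $M$ and $B$.

**Lemma 3.1** *Let $e=v_0,v_1,\dots,v_k=v$ be an induced path. Suppose no vertex of $S\cup T$ lies on the path or is adjacent to any of $v_0,\dots,v_{k-1}$. Then*
$$Q(v;S,T)\iff f\big(B\triangle(S\cup T\cup\{v_1,\dots,v_k\})\big)\equiv k+1\pmod 2 .$$

**Proof.** For $k=0$ this is (1). Let $k\ge1$ and $u=v_{k-1}$. The vertex $u$ is adjacent to $v$ and to no vertex of $T$. So $Q(u;T+v,S)$ says that some subset of the rows $S$ sums to 0 in every column of $T$ and to 1 in column $v$. By linear algebra, this happens exactly when $Q(v;S,T)$ is false. Since the path is induced, the triple $(u;T+v,S)$ satisfies the hypothesis for the path $v_0,\dots,v_{k-1}$. The lemma follows by induction. □

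## 4 Computational model

A *membership query* returns $f(X)$ for a chosen $X\subseteq V$. A learner must output a binary representation of a matroid whose port function is $f$. The *query complexity* of a class is the least worst-case number of queries made by a deterministic learner for the class. Computation is free unless we state a time bound. Logarithms are to base 2 unless another base is shown.

The two queries $f(\emptyset)$ and $f(V)$ identify the constant functions. We therefore assume from now on that $e$ is neither a loop nor a coloop.

## 5 Finding a Base and a Breadth-First Tree

We first carry out a breadth-first search of a fundamental graph whose base has not yet been chosen. We keep a partition of $E$ into a set $B_0$ of elements declared basic, a set $B_0^*$ of elements declared nonbasic, and a set $Z$ of undeclared elements. A base $B$ is *compatible* if $B_0\subseteq B\subseteq B_0\cup Z$.

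For a declared element $v$ and a set $X\subseteq Z$, let $\Phi_v(X)$ be the statement

- $v\in\mathrm{cl}_M(B_0\cup X)$, if $v\in B_0^*$;
- $v\in\mathrm{cl}_{M^*}(B_0^*\cup X)$, if $v\in B_0$.

**Procedure Search**

*Input:* Membership oracle for $f$.
*Output:* Sets $B_0$ and $B_0^*$, and a tree on $B_0\cup B_0^*$ rooted at $e$.

1. Set $B_0=\emptyset$, $B_0^*=\{e\}$ and $Z=V$. Put $e$ in a first-in first-out queue.
2. While the queue is not empty, remove its first element $v$ and *scan* it:
   - Find a minimal set $X\subseteq Z$ such that $\Phi_v(X)$ holds.
   - Move $X$ from $Z$ to whichever of $B_0,B_0^*$ does not contain $v$.
   - Make the elements of $X$ children of $v$, and add them to the queue.

**Lemma 5.1** *Search can be implemented in polynomial time with $O(n\log n)$ queries. At termination a compatible base exists. For every compatible base $B$, the output is a breadth-first tree of the component of $G(M,B)$ containing $e$.*

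**Proof.** We maintain the following invariant. A compatible base exists, and for every compatible base $B$, the children of each scanned vertex are exactly its neighbors in $G(M,B)$ that were undeclared when its scan began. This holds initially because $e$ is not a coloop.

Consider the scan of $v$, and fix a compatible base $B$. By the invariant, the tree path $e=v_0,\dots,v_k=v$ is a shortest path, hence induced, and $v_0,\dots,v_{k-1}$ have no neighbors in $Z$. For $X\subseteq Z$, let $T$ be the part of $X$ on the side of $v$, and let $S$ be the part of $Z-X$ on the other side. By (1) and its dual, $\Phi_v(X)$ is equivalent to $Q(v;S,T)$. Lemma 3.1 decides this by a query on the set
$$\big(B_0\triangle\{v_1,\dots,v_k\}\big)\cup X',$$
where $X'=X$ if $v\in B_0^*$, and $X'=Z-X$ if $v\in B_0$. This set does not depend on $B$, so the algorithm can form it.

The statement $\Phi_v$ is monotone in $X$, and $\Phi_v(Z)$ holds because $B$ is compatible. To find a minimal set, start with $X=\emptyset$ and a list of the elements of $Z$. While $\Phi_v(X)$ is false, use binary search to find the shortest prefix of the list whose union with $X$ satisfies $\Phi_v$. Move the last element of that prefix to $X$, and keep only the earlier elements in the list. The final $X$ is minimal, and it is found with $O((|X|+1)\log n)$ queries. Summing over all scans gives $O(n\log n)$.

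It remains to restore the invariant. By duality we may assume $v\in B_0^*$. Since $B_0$ is independent and $X$ is minimal, $B_0\cup X$ is independent. It extends to a base inside the spanning set $B_0\cup Z$, so a compatible base still exists. For any such base, the fundamental circuit of $v$ lies in $(B_0\cup X)+v$, and it contains $X$ by minimality. Earlier scans are unaffected, since the family of compatible bases has only shrunk. □

The elements left undeclared do not affect $f$. We delete them, and from now on write $B=B_0$ and $G$ for the resulting connected fundamental graph. Let $L_0=\{e\},L_1,L_2,\dots$ be the layers of the tree. Every edge of $G$ joins two consecutive layers.

## 6 Learning the Fundamental Graph from Guesses

A *pair* consists of two vertices in consecutive layers. At any time, a pair is marked as a *known edge*, a *known nonedge*, or *unknown*. Initially the tree edges are known and all other pairs are unknown. Two vertices forming a pair are *possible neighbors* unless the pair is a known nonedge. Marks will always be logical consequences of the oracle's answers. Thus they are correct for every binary matroid whose port function gives those answers.

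A *frame* is a triple $(c;S,T)$ with the following properties.

- F1. The sets $S$ and $T$ lie in two consecutive layers, and every vertex of $S$ is a known neighbor of $c$.
- F2. No vertex of $S\cup T$ lies on the tree path from $e$ to $c$, or is adjacent to a proper ancestor of $c$.

By Lemma 3.1, one query decides $Q(c;S',T')$ for any $S'\subseteq S$ and $T'\subseteq T$. This gives two ways of checking a set of pairs with one query.

- A *0-test* is a set $\{st: t\in T'\}$, where $s\in S$ and $T'\subseteq T$. All these pairs are nonedges if and only if $Q(c;\{s\},T')$ is false.
- A *1-test* is a set $\{s\,t(s): s\in S'\}$, where each $s\in S'$ has exactly one possible neighbor $t(s)$ in some fixed set $T'\subseteq T$. All these pairs are edges if and only if $Q(c;S',T')$ is true. Indeed, if all are edges, then $T'$ itself is a witness. If one is not, then some $s\in S'$ is adjacent to $c$ and to nothing in $T'$.

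A subset of a test is a test of the same kind.

Our algorithm works with a *strategy*, to be chosen in Section 7. The strategy supplies a guess, edge or nonedge, for every unknown pair. In a *trial*, the algorithm hands it a nonempty 0-test of pairs guessed to be nonedges, or a nonempty 1-test of pairs guessed to be edges. The strategy makes some queries and reports one of two outcomes. *Success* means that all the guesses in the test have been confirmed, and these pairs become known. *Failure* promises nothing. After any trial, the strategy may mark further pairs that it has determined, and may change its guesses arbitrarily.

In this section we count only successes. Each procedure below recomputes its next trial from the current marks and guesses. The bounds hold for every strategy, and the procedures halt provided that the number of failures is finite.

**Lemma 6.1** *Let $(c;S,T)$ be a frame in which every vertex of $S$ has at most $D$ possible neighbors in $T$, where $D$ is a positive integer. Every set $U$ of unknown pairs between $S$ and $T$ contains a 1-test of size at least $|U|/(3D)$, which can be found in polynomial time.*

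**Proof.** Put each vertex of $T$ in $T'$ independently with probability $1/D$. Keep the pair $st\in U$ if $t$ is the only possible neighbor of $s$ in $T'$. The pairs kept form a 1-test. Each pair is kept with probability at least $\frac1D(1-\frac1D)^{D-1}\ge\frac1{3D}$. The method of conditional expectations finds a suitable $T'$. □

**Lemma 6.2** *Let $(c;S,T)$ be a frame in which $|S|\le D$ and every vertex of $S$ has at most $D$ possible neighbors in $T$. All pairs between $S$ and $T$ can be made known with $O(D\log n)$ successes.*

**Proof.** Let $U$ be the current set of unknown pairs between $S$ and $T$. If at least half of them are guessed to be nonedges, then some $s\in S$ lies in at least $|U|/(2D)$ of these. Try that 0-test. Otherwise apply Lemma 6.1 to the pairs guessed to be edges, and try a 1-test of size at least $|U|/(6D)$. Repeat until $U$ is empty.

The set $U$ never grows, and each success multiplies its size by at most $1-1/(6D)$. Initially $|U|\le n^2$. □

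The next lemma drops the bound on the number of possible neighbors. If it cannot finish its work, it finds a vertex with many known neighbors, which can serve as the center of a larger frame.

**Lemma 6.3** *Let $(c;S,T)$ be a frame with $1\le|S|\le\Delta$. With $O(\Delta\log n)$ successes, one of the following can be achieved:*

*(a) for at least half of the vertices $s\in S$, all pairs between $s$ and $T$ are known;*

*(b) some $s\in S$ has at least $2\Delta$ known neighbors in $T$.*

**Proof.** Let $d(s)$ be the current number of possible neighbors of $s$ in $T$. Call $s$ *heavy* if $d(s)>8\Delta$. We stop as soon as (b) holds. If at least half of $S$ is not heavy, we apply Lemma 6.2 to those vertices with $D=8\Delta$ and obtain (a). Until one of these events occurs, we choose trials as follows.

Suppose some heavy $s$ has at least $d(s)/2$ unknown pairs with $T$ that are guessed to be nonedges. Try that 0-test. A success at least halves $d(s)$, so there are at most $|S|\log n$ successes of this kind.

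Suppose there is no such $s$. A heavy vertex has fewer than $2\Delta<d(s)/4$ known neighbors in $T$. It therefore has at least $d(s)/4$ unknown pairs with $T$ that are guessed to be edges. Let $\ell=\lceil\log n\rceil$. More than half of $S$ is heavy, so for some power $D$ of 2 there are at least $|S|/(2\ell)$ heavy vertices with $D/2<d(s)\le D$. Apply Lemma 6.1 to these vertices and their guessed edges. It gives a 1-test of size at least
$$\frac{|S|}{2\ell}\cdot\frac D8\cdot\frac1{3D}=\frac{|S|}{48\ell},$$
which we try. While (b) is false, there are fewer than $2\Delta|S|$ known edges between $S$ and $T$. Hence there are at most $96\Delta\ell+1$ successes of this second kind. □

We now learn $G$ one layer at a time. Let $i\ge1$, and assume all pairs between $L_{i-1}$ and $L_i$ are known. For $i=1$ this holds because these pairs are tree edges.

We keep sets $R\subseteq L_i$ and $Y\subseteq L_{i+1}$ such that every unknown pair between $L_i$ and $L_{i+1}$ lies between $R$ and $Y$. A vertex of $R\cup Y$ is *finished* if it is in no such pair. The *score* of a vertex in $L_{i-1}\cup L_i\cup L_{i+1}$ is its number of known neighbors in $R\cup Y$.

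**Lemma 6.4** *Suppose $R$ is not empty, and let $\Delta$ be the largest score. Then $\Delta\ge1$, and with $O(\Delta\log n)$ successes we can either make at least $\Delta/4$ vertices of $R\cup Y$ finished, or raise some score to at least $2\Delta$.*

**Proof.** The parent of a vertex of $R$ has positive score, so $\Delta\ge1$. Let $v$ have score $\Delta$, and let $S$ be its set of known neighbors in $R\cup Y$. Every use of Lemma 6.3 below has parameter $\Delta$. Outcome (b) gives a score of at least $2\Delta$ and ends the proof, so we assume outcome (a) each time. In checking F2, recall that only consecutive layers are joined by edges.

*Case 1: $v\in L_{i-1}$.* Then $S\subseteq R$, and $(v;S,Y)$ is a frame. Lemma 6.3 finishes at least $\Delta/2$ vertices of $S$.

*Case 2: $v\in L_i$.* Then $S\subseteq Y$. Let $p$ be the parent of $v$, and let $F=N(p)\cap R$. The set $F$ is known, and $|F|\le\Delta$ because $|F|$ is the score of $p$. Apply Lemma 6.2 to the frame $(p;F,S)$ with $D=\Delta$. All pairs between $F$ and $S$ are now known.

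The set $R-F$ contains neither $v$ nor any other neighbor of $p$, so $(v;S,R-F)$ is a frame. Applying Lemma 6.3 to it finishes at least $\Delta/2$ vertices of $S$.

*Case 3: $v\in L_{i+1}$.* Then $S\subseteq R$. Let $w\in L_i$ be the parent of $v$, and let $p\in L_{i-1}$ be the parent of $w$. If $|S\cap N(p)|\ge\Delta/2$, apply Lemma 6.3 to the frame $(p;S\cap N(p),Y)$. This finishes at least $\Delta/4$ vertices.

Otherwise let $S_1=S-N(p)$, so that $|S_1|>\Delta/2$ and $w\notin S_1$. Apply Lemma 6.3 to the frame $(p;\{w\},Y)$. The set $F=N(w)\cap Y$ is now known. If $|F|\ge2\Delta$, then $w$ has the required score.

If $|F|<2\Delta$, note that $(w;F,S_1)$ is a frame, because $S_1$ avoids $N(p)$. Lemma 6.2 with $D=2\Delta$ makes all pairs between $F$ and $S_1$ known. Finally, $S_1$ avoids $N(p)$, which contains $w$, and $Y-F$ avoids $N(w)$, which contains $v$. So $(v;S_1,Y-F)$ is a frame. Applying Lemma 6.3 to it finishes at least $\Delta/4$ vertices of $S_1$. □

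**Learning Algorithm**

*Input:* Membership oracle for a BMP function $f$, and a strategy.
*Output:* A binary representation of a matroid with port function $f$.

1. Run Search.
2. For $i=1,2,\dots$, as long as $L_{i+1}$ is not empty:
   - Set $R=L_i$ and $Y=L_{i+1}$.
   - While $R$ is not empty, perform one *round*. Apply Lemma 6.4. If its first outcome occurs, remove the finished vertices from $R$ and $Y$.
3. Return $[I\,|\,A]$, where $A$ is the adjacency matrix of $G$, with a zero column added for each deleted variable.

**Theorem 6.1** *For every strategy, the Learning Algorithm has $O(n\log n)$ successful trials. Outside the trials it makes $O(n\log n)$ queries. If the number of failures is finite, it halts with a correct output. Apart from the work done by the strategy, its running time is polynomial in $n$ and the number of trials.*

**Proof.** Fix $i$. After a round that removes nothing, the next round has a value of $\Delta$ at least twice as large. Since $\Delta\le n$, the rounds split into consecutive runs, each ending with its only round that removes vertices.

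Let $\Delta$ be the value in the last round of a run. The values in the run sum to at most $2\Delta$, so the run has $O(\Delta\log n)$ successes. It removes at least $\Delta/4$ vertices. Thus iteration $i$ has $O((|L_i|+|L_{i+1}|)\log n)$ successes, and at its end all pairs between $L_i$ and $L_{i+1}$ are known.

Summing over $i$ gives the bound on successes. The remaining claims follow from Lemmas 5.1 and 6.1. □

## 7 Choosing the Guesses

Our first strategy uses one query per trial, and makes every failure informative.

**Theorem 7.1** *Let $\mathcal C$ be any class of BMP functions on $V$, and let $\pi$ be a probability distribution on $\mathcal C$ with positive values. There is a deterministic learner that identifies each $f\in\mathcal C$ with at most*
$$\log_{3/2}\frac1{\pi(f)}+O(n\log n)$$
*membership queries. In particular, the query complexity of $\mathcal C$ lies between $\log|\mathcal C|$ and $1.71\log|\mathcal C|+O(n\log n)$.*

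**Proof.** For each $g\in\mathcal C$, fix a binary matroid $M_g$ with port function $g$. Let $\mathcal C'$ be the set of functions in $\mathcal C$ that agree with all answers so far.

Search behaves on every $g\in\mathcal C'$ as it did on $f$. So $M_g$ has a fundamental graph whose component $G_g$ containing $e$ has the same vertices, sides and breadth-first tree as $G$. All current marks are correct for $G_g$, and the frames used by the algorithm are frames of $G_g$. Consequently the answer of $g$ to a test tells whether the guesses in that test are correct for $G_g$.

All probabilities below refer to $g$ drawn from $\pi$ conditioned on $\mathcal C'$. For each unknown pair, guess the status that is more likely in $G_g$, breaking ties arbitrarily. Given a trial on pairs $p_1,\dots,p_m$, let $q_j$ be the probability that the first $j$ guesses are all correct. Thus $q_0=1$.

If $q_m\ge1/3$, query the whole test, and report success or failure according to the answer. A failure multiplies $\pi(\mathcal C')$ by at most $2/3$.

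If $q_m<1/3$, let $j$ be the least index with $q_j<1/3$.

- If $q_{j-1}\le2/3$, query the test $\{p_1,\dots,p_{j-1}\}$. It is confirmed with probability $q_{j-1}\in[1/3,2/3]$.
- If $q_{j-1}>2/3$, query the test $\{p_j\}$. The guess for $p_j$ is wrong with probability at least $q_{j-1}-q_j>1/3$. It is wrong with probability at most $1/2$, since it is a majority guess.

In both cases report failure. Whatever the answer, $\pi(\mathcal C')$ is multiplied by at most $2/3$.

Since $f$ always remains in $\mathcal C'$, there are at most $\log_{3/2}(1/\pi(f))$ failures. Theorem 6.1 gives the stated bound. For the last sentence, take $\pi$ uniform, and note that a decision tree of depth $d$ has at most $2^d$ leaves. □

**Corollary 7.1** *Each of the following classes on $n$ variables has query complexity $\Theta(n\log n)$:*

1. *switch configurations;*
2. *$T$-join functions;*
3. *odd-cycle functions;*
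4. *for any fixed $w\ge2$, the port functions of matrices over GF[2] in which every column other than $e$ has at most $w$ nonzero entries.*

**Proof.** In class 4, the columns indexed by $V$ use at most $wn$ rows. If $e$ is nonzero in any other row, the function is identically 0. So the class has at most $(wn+1)^{wn}2^{wn}+1$ members, and Theorem 7.1 gives the upper bound.

Classes 1 and 2 are contained in class 4 with $w=2$: take the incidence matrix of the graph, with $e$ the incidence vector of $\{s,t\}$ or of $T$. Class 3 is contained in class 4 with $w=3$: add a row of ones to the incidence matrix, and let $e$ be the unit vector of that row.

For the lower bound, choose $m=\lfloor n/3\rfloor$ disjoint triples of variables, and take the function that is 1 when $X$ contains one of the triples. There are at least $m!$ such functions. Each belongs to all four classes, as is seen by using parallel paths of length three or disjoint triangles, with any remaining variables as pendant edges. □

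The second strategy takes its guesses from a blueprint.

**Theorem 7.2** *Given a binary matrix with port function $g$, one can compute in polynomial time a family of $O(n\log n)$ subsets of $V$ such that every other BMP function on $V$ differs from $g$ on at least one of them.*

**Proof.** Run the Learning Algorithm, answering its queries by evaluating $g$. After Search, compute $G$ from the given matrix and guess every pair correctly. Each trial then succeeds with one query, so $O(n\log n)$ sets are queried in all. If a BMP function $f$ agrees with $g$ on these sets, the same execution is a valid execution for $f$. Its output represents both functions, so $f=g$. □

The third strategy rests on a theorem of Matoušek, Nikolov and Talwar [13, Theorem 3.1], of which we need the following special case. If $\tilde A$ is a totally unimodular matrix with at most $n$ rows, then there are real vectors $a_b$ for its rows and $a_y$ for its columns such that
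$$\tilde A_{by}=\langle a_b,a_y\rangle,\qquad \|a_b\|^2\le\kappa,\qquad\|a_y\|^2\le\kappa .$$
Here $\kappa=\lceil c\log(n+1)\rceil$, and $c$ is an absolute constant.

**Theorem 7.3** *There is a deterministic polynomial time algorithm that learns every BMP function, and that makes $O(n\log^6n)$ queries whenever the function is the port of a binary matroid $M$ such that $M\backslash e$ or $M/e$ is regular. This applies to classes 1, 2 and 3 of Corollary 7.1.*

**Proof.** In each trial, query the whole test. If it is not confirmed, use binary search on its subsets to find a pair whose guess is wrong, mark that pair with its true status, and report failure. A success costs one query and a failure costs $O(\log n)$. Every failure makes a new pair known, so the number $\mu$ of failures is at most $n^2$.

We now specify the guesses. Let $\gamma=1/(2\kappa^2+1)$. Let $\sigma_{uv}=1$ if the pair $uv$ is an edge, and $\sigma_{uv}=-1$ otherwise. We keep a symmetric matrix $H$, initially zero, indexed by the vertices of $G-e$. (Pairs containing $e$ are known from the start.) Writing $\delta_u$ for a unit vector, when the guess for $uv$ is found to be wrong we add to $H$ the matrix
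$$K=\sigma_{uv}(\delta_u\delta_v^{\mathsf T}+\delta_v\delta_u^{\mathsf T})-\tfrac\gamma2(\delta_u\delta_u^{\mathsf T}+\delta_v\delta_v^{\mathsf T}).$$
Compute the entries of $W=\exp(\gamma H)$ to within $1/n^2$, which takes polynomial time using the Taylor series. Guess that $uv$ is an edge when the computed value of $W_{uv}$ is nonnegative. Thus a wrong guess implies $\sigma_{uv}W_{uv}\le1/n^2$.

Put $\alpha=\exp(-\gamma^2/2)\cosh\gamma$ and $\beta=\exp(-\gamma^2/2)\sinh\gamma$, so that $0\le\beta\le\alpha\le1$. The Golden–Thompson inequality states that $\mathrm{tr}\exp(P+P')\le\mathrm{tr}(\exp P\exp P')$ for real symmetric matrices. It gives
$$\mathrm{tr}\exp(\gamma H+\gamma K)\le\mathrm{tr}\,W+(\alpha-1)(W_{uu}+W_{vv})+2\beta\sigma_{uv}W_{uv}\le\mathrm{tr}\,W+2/n^2 .$$
Hence $\mathrm{tr}\,W\le n+2$ throughout, and the largest eigenvalue of $H$ is at most $\ln(n+2)/\gamma$.

Suppose $M\backslash e$ is regular. The graph $G-e$ is a fundamental graph of a restriction of $M\backslash e$, so its adjacency matrix can be signed to give a totally unimodular matrix $\tilde A$ (see [15]). Using the vectors above, define
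$$z_b=\sqrt\gamma\,(\sqrt2\,a_b\otimes a_b,\ 1),\qquad z_y=\sqrt\gamma\,(\sqrt2\,a_y\otimes a_y,\ -1).$$
These vectors have norm at most 1, and $\langle z_b,z_y\rangle=\gamma(2\tilde A_{by}^2-1)=\gamma\sigma_{by}$.

Their Gram matrix $\Gamma$ is positive semidefinite and has trace at most $n$. Each update satisfies $\mathrm{tr}(\Gamma K)\ge2\gamma-\gamma=\gamma$. Therefore
$$\mu\gamma\le\mathrm{tr}(\Gamma H)\le n\ln(n+2)/\gamma .$$
So $\mu=O(n\log^5n)$, and by Theorem 6.1 the number of queries is $O(n\log^6n)$.

If instead $M/e$ is regular, then so is $M^*\backslash e$. The port function of $M^*$ is $X\mapsto1-f(V-X)$, so we can learn it in the same way and dualize the result. Both versions are correct and run in polynomial time on every BMP function. We alternate their queries and stop when either one halts.

Finally, $M\backslash e$ is graphic for classes 1 and 2, and $M/e$ is graphic for class 3. □

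## 8 Conclusions, Extensions and Open Questions

For any class of BMP functions with $\log|\mathcal C|=\Omega(n\log n)$, Theorem 7.1 determines the query complexity up to a constant factor, and the answer depends only on the size of the class. Two examples show the limits of the theorem.

First, an additive term is needed. Take the conjunction of all $n$ variables, together with the $n$ conjunctions that omit one variable. Only the input $V-\{x\}$ separates the first function from the one that omits $x$. This class has $n+1$ members and requires $n$ queries. The same example shows that Theorem 7.2 is optimal up to a factor of $O(\log n)$. We do not know whether the term $O(n\log n)$ in these two theorems can be replaced by $O(n)$. Nor do we know whether the coefficient of $\log|\mathcal C|$ can be lowered to 1, as it is in Fredman's theorem.

Second, the theorem does not extend to all matroids, by a standard construction of the kind used in [11]. Let $n\ge4$ and $k=\lfloor n/2\rfloor$. For each $k$-subset $J$ of $V$, take the matroid on $E$ whose bases are all the $k$-sets other than $J$. Its port function is 1 on $X$ exactly when $|X|\ge k$ and $X\ne J$. This class has $\log|\mathcal C|\le n$, yet it requires $\binom nk-1$ queries. It is natural to ask what happens for matroids representable over GF[3], or over another fixed finite field. Our 1-test uses the fact that GF[2] has only one nonzero element.

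Finally, the learner of Corollary 7.1 computes majority votes over an exponentially large class. We leave open whether $O(n\log n)$ queries can be achieved in polynomial time for the classes listed there.
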